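\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\T}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\DPS}{\mathrm{DPS}}
\DeclareMathOperator{\tr}{Tr}

\begin{document}

\title{\Large\bf Matrix size in place of dimension\\ in the sum-of-squares hierarchy on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sum-of-squares certificates for a $k\times k$ matrix form of degree $2n$ that is positive semidefinite on the unit sphere of $\RR^d$. Fang and Fawzi bounded the error at level $\ell$ by $C_n(d/\ell)^2$, and the exponent of $\ell$ is now known to be optimal for matrices. We show that the leading term can nevertheless be made independent of the number of variables. For $\ell\ge Cnd$ the error is at most
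\[
C\big(n\min\{k,d\}/\ell\big)^2+C(nd/\ell)^4
\]
with an absolute constant $C$. The first term is absent for scalar forms, and the second for quadratic forms. The main tool is an identity that converts certificates for the scalar polynomials $v^\T Fv$ into a certificate for $F$. Its degree is $O(k/\sqrt\eps)$ at accuracy $\eps$, which is optimal in both parameters. As a consequence, the DPS hierarchy for separable states converges at the rate $O(\min\{d_A,d_B\}^2/\ell^2)$, however large the extended system $B$ is. This improves the bound $O(d_B^2/\ell^2)$ of Navascu\'es, Owari and Plenio.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper is about certifying an inequality
\begin{equation}\label{eq:problem}
F(x)\ge0\qquad\text{for all }x\in S^{d-1}=\{x\in\RR^d:|x|=1\},
\end{equation}
where $F$ is a polynomial whose values are real symmetric $k\times k$ matrices, ordered in the positive semidefinite sense. For $k=1$ this amounts to optimizing a polynomial on the sphere. For quadratic $F$ it includes the Best Separable State problem of quantum information theory. We ask how the degree of a sum-of-squares certificate depends on $k$, on $d$ and on the degree of $F$.

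Throughout, $d\ge2$. The letters $C,c$ denote positive \emph{absolute} constants, which may change from line to line.

\subsection{Sum-of-squares hierarchy}

Call $F$ \emph{$\ell$-sos} if $F=UU^\T$ on $S^{d-1}$ for some rectangular matrix polynomial $U$ of degree at most $\ell$. Let $p$ be a scalar form of degree $2n$ with extreme values $p_{\min},p_{\max}$ on the sphere. Level $\ell$ of the sum-of-squares hierarchy \cite{Par00,Las01} bounds $p_{\max}$ from above by
\[
p_\ell=\min\{\gamma:\gamma-p\text{ is $\ell$-sos}\}.
\]
For fixed $n$, Reznick \cite{Rez95} and Doherty and Wehner \cite{DW12} proved that the relative error $(p_\ell-p_{\max})/(p_{\max}-p_{\min})$ is $O(d/\ell)$. Fang and Fawzi \cite{FF21} improved this to $O(d^2/\ell^2)$.

The scalar exponent has recently been raised from $2$ to $4$. Zhao and Gan \cite{ZG26} proved the rate $\ell^{-4}$ on the torus, together with its optimality. Blomenhofer et al.\ \cite[Theorem 2.19]{BGH26} announced it, with a formal verification, for a class of sets containing the sphere. The constant in their theorem depends on the polynomial and on the set. We will need, and prove, a version that is uniform in the degree and the dimension: the relative error is at most $C(nd/\ell)^4$ for $\ell\ge Cnd$.

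\subsection{Matrix-valued polynomials}

The main theorem of Fang and Fawzi \cite[Theorem 2]{FF21} concerns matrix forms $F$ of degree $2n$, with $n\le d$ and $0\le F\le I$ on the sphere. It states that
\begin{equation}\label{eq:FF}
F+C'_n(d/\ell)^2I\ \text{ is $\ell$-sos for all }\ell\ge C_nd.
\end{equation}
Here the exponent of $\ell$ cannot be raised. Zeiss and Berta \cite[Theorem 1]{ZB26} proved a lower bound of order $\ell^{-2}$ for the DPS hierarchy, which corresponds to $n=1$. We are not aware of an earlier bound that reduces the factor $d^2$ in front of $\ell^{-2}$ for matrices. Our main result does so.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $F$ be a symmetric $k\times k$ matrix form of degree $2n$ in $d$ variables, with $0\le F\le I$ on $S^{d-1}$. For every $\ell\ge Cnd$, the polynomial $F+\delta I$ is $\ell$-sos, where
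\begin{equation}\label{eq:main}
\delta=C\left(\frac{n\min\{k,d\}}{\ell}\right)^2+C\left(\frac{nd}{\ell}\right)^4.
\end{equation}
If $k=1$, the first term can be omitted. If $n=1$, the second term can be omitted, and it suffices that $\ell\ge C\min\{k,d\}$.
\end{theorem}

We add a few comments on this statement.
\begin{itemize}
\item The coefficient of $\ell^{-2}$ is at most $Cn^2k^2$ in any number of variables. For $k\le d$, accuracy $\eps$ is reached at level $Cn(k\eps^{-1/2}+d\eps^{-1/4})$. The level given by \eqref{eq:FF} has order $d\eps^{-1/2}$.
\item For quadratic $F$, level $Ck\eps^{-1/2}$ suffices. Thus the hierarchy is accurate at levels far below $d$, where \eqref{eq:FF} does not apply.
\item The estimate for $C'_n$ in \cite{FF21} is superexponential in $n$. In \eqref{eq:main} the degree enters only through $n/\ell$, and both powers of this ratio are optimal (Proposition~\ref{prop:tight2}). The hypothesis $n\le d$ is not needed.
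\end{itemize}

The number of variables disappears from the leading term because of the following identity, which makes no reference to $x$.

\begin{theorem}\label{thm:transfer}
Let $Y$ be a symmetric $k\times k$ matrix of indeterminates and let $0<\eps\le1$. There are finitely many unit vectors $v_i\in\RR^k$, signs $s_i\in\{\pm1\}$ and matrix polynomials $U_i$ of degree at most $Ck/\sqrt\eps$ such that
\begin{equation}\label{eq:transfer}
(1+\eps)I-Y=\sum_i\big(1+s_i\,v_i^\T Yv_i\big)\,U_i(Y)U_i(Y)^\T.
\end{equation}
For $k\ge2$ and $\eps\le1/100$, every such identity has $\max_i\deg U_i\ge(k-1)/(20\sqrt\eps)$.
\end{theorem}

Each summand of \eqref{eq:transfer} uses a single scalar inequality. Substituting a matrix polynomial for $Y$ therefore transfers scalar degree bounds to matrices in any quadratic module, at an additive cost. The mere existence of such identities follows from the matrix Positivstellensatz of Scherer and Hol \cite{SH06}; see \cite{Hua24} for general degree bounds. The content of Theorem~\ref{thm:transfer} is the exact order of the degree.

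\subsection{The Best Separable State problem}

Let $\Sep$ be the set of separable states on $\CC^{d_A}\otimes\CC^{d_B}$. Its relaxation $\DPS_\ell$ \cite{DPS04} consists of the marginals of states on $\CC^{d_A}\otimes\mathrm{Sym}^\ell(\CC^{d_B})$ all of whose partial transposes are positive semidefinite. For a compact set $K$ of states write $h_K(M)=\max_{\rho\in K}\tr(M\rho)$.

Navascu\'es, Owari and Plenio \cite{NOP09} proved that $\DPS_\ell$ approaches $\Sep$ at the rate $O(d_B^2/\ell^2)$, and \cite{FF21} recovered this from \eqref{eq:FF}. A bound free of $d_B$ follows from the work of Brand\~ao, Christandl and Yard \cite{BCY11}. It does not use partial transposes, and in trace norm it has the form $\mathrm{poly}(d_A)/\sqrt\ell$. We obtain the exponent of the first bound together with the independence of $d_B$.

\begin{theorem}\label{thm:dps}
Put $d_*=\min\{d_A,d_B\}$ and let $\ell\ge Cd_*$. If $M$ is Hermitian and nonnegative on product vectors, then
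\[
h_{\Sep}(M)\le h_{\DPS_\ell}(M)\le\big(1+Cd_*^2/\ell^2\big)h_{\Sep}(M).
\]
Moreover, every state in $\DPS_\ell$ is within $Cd_*^2/\ell^2$ of $\Sep$ in trace norm.
\end{theorem}

\subsection{Overview of proof}

We first certify the scalar forms $v^\T Fv$ and $v^\T(I-F)v$, which costs the second term of \eqref{eq:main}. For $n=1$ this step is free. We then substitute into \eqref{eq:transfer}, which costs the first term.

Theorem~\ref{thm:transfer} is proved by iteration. A moment computation certifies $\|Y\|\le6$ in degree $O(k)$. Given a certificate of $\|Y\|\le R$, we reduce $R-1$ by a constant factor at an extra degree $O(k/\sqrt{R-1})$. These costs form a geometric series. In each step we average the scalar inequalities against a weight concentrated near the top of the spectrum. The normalizing factor of this weight is the square of a determinant, so it is an admissible multiplier. The average controls the $2k$-th power of a resolvent of $Y$, and losses exponential in $k$ become constants when we take a root.

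Two devices in this step are borrowed. Absorbing a polynomial with small Chebyshev coefficients is due to Gribling, de Klerk and Vera \cite{GKV25}. Truncating an analytic sum of squares in a weighted coefficient norm is used by Zhao and Gan \cite[Section 3]{ZG26}.

The scalar bound follows the localization scheme of \cite[Section 10.4]{ZG26}, which \cite{ZB26} adapted to spheres. One certifies a Taylor expansion at $y$ up to a penalty in $|x-y|$, and averages over $y$ against a squared kernel. Those works use a quartic penalty whose coefficient grows with the dimension. We use a penalty of degree $8d$, whose coefficient does not. The length scale $f^{1/4}$ in our expansion is that of Fefferman and Phong \cite{FP78}.

\subsection*{Organization}

Section~\ref{sec:bg} collects the tools. Sections~\ref{sec:transfer} and~\ref{sec:main} prove Theorems~\ref{thm:transfer} and~\ref{thm:main}, and each ends with a lower bound. Section~\ref{sec:qi} treats the DPS hierarchy. Three technical lemmas are proved in the appendix.

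\section{Background}\label{sec:bg}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\sigma$ for the uniform probability measure on a sphere. A \emph{sum of squares}, without mention of a level, is a polynomial identically equal to some $UU^\T$. We often average certificates of bounded degree. This is legitimate because the average of a continuous map from a compact set into a finite-dimensional convex set lies in that set.

\paragraph{Univariate polynomials}
We use the classical representations of a nonnegative polynomial $g\in\RR[t]$. If $g\ge0$ on $\RR$, it is a sum of squares. If $g\ge0$ on $[0,\infty)$, then $g=s_0+ts_1$. If $g\ge0$ on $[\alpha,\beta]$ with $\alpha<\beta$, then $g=(t-\alpha)s_0+(\beta-t)s_1$. Here $s_0,s_1$ are sums of squares of polynomials of degree at most $\deg g$. In particular, $g(Z)$ is a sum of squares whenever the matrix $Z$ is one and $g\ge0$ on $[0,\infty)$.

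\paragraph{Derivatives}
Bernstein's inequality states that $\|g'\|_\infty\le D\|g\|_\infty$ for a trigonometric polynomial of degree at most $D$. It extends to matrix values by testing against unit vectors. Banach's theorem \cite{Ban38} states that a form on a Euclidean space has the same norm as its symmetric multilinear form. So a form $f$ of degree $D$ with $|f|\le1$ on $S^{d-1}$ satisfies
\begin{equation}\label{eq:banach}
|\nabla^jf(x)[u,\dots,u]|\le D^j|x|^{D-j}|u|^j\qquad(j\le D).
\end{equation}

\paragraph{Integral transforms}
Let $\theta(x,y)$ be the angle between $x,y\in S^{d-1}$. The next lemma, proved in Appendix~\ref{app}, provides a kernel of Jackson type.

\begin{lemma}\label{lem:kernel}
For $0<r\le1$ there is $q\in\RR[t]$ of degree at most $Cd/r$ such that, for all $x\in S^{d-1}$ and $0\le j\le8d$,
\[
\int q(\langle x,y\rangle)^2\,d\sigma(y)=1,\qquad\int q(\langle x,y\rangle)^2\,\theta(x,y)^j\,d\sigma(y)\le r^j.
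\]
\end{lemma}

The following is the kernel argument of \cite{FF21}. We replace their estimate of the individual harmonic components by Bernstein's inequality.

\begin{proposition}\label{prop:kernel}
Let $F$ be a symmetric matrix polynomial of degree at most $D\ge1$, not necessarily homogeneous, with $0\le F\le I$ on $S^{d-1}$. For $0<\eps\le1$, the polynomial $F+\eps I$ is $(CDd/\sqrt\eps)$-sos.
\end{proposition}

\begin{proof}
Take $r=\sqrt\eps/D$ in Lemma~\ref{lem:kernel} and set $(KG)(x)=\int q(\langle x,y\rangle)^2G(y)\,d\sigma(y)$. By the Funk--Hecke formula, $K$ preserves the space of symmetric matrix polynomials of degree at most $D$ on the sphere. Give this space the supremum norm.

The reflection $y\mapsto y'=2\langle x,y\rangle x-y$ preserves $\sigma$ and the kernel. Bernstein's inequality on a great circle through $x$ and $y$ gives
\[
\|G(y)+G(y')-2G(x)\|\le D^2\theta(x,y)^2\|G\|_\infty.
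\]
Hence $\|K-\mathrm{id}\|\le\eps/2$, and the Neumann series gives $\|K^{-1}-\mathrm{id}\|\le\eps$. Thus $G=K^{-1}F+\eps I\ge0$ on the sphere, and $F+\eps I=KG$ is $(\deg q)$-sos.
\end{proof}

\section{Proof of Theorem \ref{thm:transfer}}\label{sec:transfer}

Let $\cQ_m$ consist of the finite sums of terms $(1\pm v^\T Yv)U(Y)U(Y)^\T$ with $|v|=1$ and $\deg U\le m$. We allow matrices of any size, including scalars. The set $\cQ_m$ is invariant under $Y\mapsto-Y$ and obeys three rules.
\begin{itemize}
\item[(R1)] $UU^\T\in\cQ_{\deg U}$. If $G\in\cQ_m$, then $I\otimes G\otimes I\in\cQ_m$ and $VGV^\T\in\cQ_{m+\deg V}$.
\item[(R2)] Let $G$ be linear in $Y$, with $G-\alpha I$ and $\beta I-G$ in $\cQ_m$ for some $\alpha<\beta$. If $g\ge0$ on $[\alpha,\beta]$, then $g(G)\in\cQ_{m+\deg g}$.
\item[(R3)] For a symmetric matrix polynomial $Z$, we have $\tr(Z^2)I-Z^2\in\cQ_{\deg Z}$.
\end{itemize}
Rule (R1) is immediate, and (R2) follows from the representation of $g$ in Section~\ref{sec:bg}. For (R3), sum the identity $|z|^2I-zz^\T=\sum_{i<j}(z_ie_j-z_je_i)(z_ie_j-z_je_i)^\T$ over the columns $z$ of $Z$.

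\paragraph{A first bound}

\begin{lemma}\label{lem:coarse}
$6I\pm Y\in\cQ_{2k}$.
\end{lemma}

\begin{proof}
For unit vectors $v,w$ put $a=v+w$ and $b=v-w$. Then
\[
4(1\pm v^\T Yw)=(|a|^2\pm a^\T Ya)+(|b|^2\mp b^\T Yb)\in\cQ_0,
\]
so $1-(v^\T Yw)^{2k}\in\cQ_{2k}$ by (R2). Now let $v,w$ be independent standard Gaussian vectors in $\RR^k$. Since $\EE|v|^{2k}=k(k+2)\cdots(3k-2)\le(2k)^k$, homogeneity and averaging give
\[
(2k)^{2k}-(2k-1)!!\;\EE(w^\T Y^2w)^k\in\cQ_{2k}.
\]
The $j$-th cumulant of $w^\T Y^2w$ is $2^{j-1}(j-1)!\tr Y^{2j}$, a sum of squares. The $k$-th moment is the $k$-th cumulant plus a sum of products of lower cumulants. Both $(2k-1)!!$ and $2^{k-1}(k-1)!$ are at least $k!\ge(k/e)^k$. As $2e<6$, we obtain $6^{2k}-\tr Y^{2k}\in\cQ_{2k}$.

By (R3), $I-X^{2k}\in\cQ_{2k}$ for $X=Y/6$. Finally,
\[
2k(1\pm t)=(1-t^{2k})+(t^{2k}\pm2kt+2k-1),
\]
and the last bracket is nonnegative on $\RR$.
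\end{proof}

\paragraph{Symmetric functions of the eigenvalues}
Let $T_j$ be the Chebyshev polynomials and $T_\alpha(t)=\prod_{i=1}^kT_{\alpha_i}(t_i)$. For a function $f=\sum_\alpha f_\alpha T_\alpha$ on $[-1,1]^k$, possibly complex valued, put $\|f\|_\ch=\sum_\alpha|f_\alpha|$. This norm dominates the supremum norm. It is submultiplicative because $2T_iT_j=T_{i+j}+T_{|i-j|}$.

If $E\in\RR[t_1,\dots,t_k]$ is symmetric, write $E\{X\}$ for its value at the eigenvalues of $X$. This is a scalar polynomial in the entries of $X$.

\begin{lemma}\label{lem:absorb}
Let $X=Y/R$ satisfy $I\pm X\in\cQ_m$, and let $E\in\RR[t_1,\dots,t_k]$ be symmetric.
\begin{itemize}
\item[(i)] If $E$ is a sum of squares, then $E\{X\}\in\cQ_{\deg E}$.
\item[(ii)] If $\|E\|_\ch\le1$, then $1-E\{X\}\in\cQ_{m+2\deg E}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $X_i$ act as $X$ on the $i$-th factor of $(\RR^k)^{\otimes k}$, and put $\mathbf X=(X_1,\dots,X_k)$. These symmetric matrices commute. Fix a unit totally antisymmetric tensor $\xi$. For any orthonormal eigenbasis $(u_i)$ of $X$, it is a combination of the tensors $u_{\pi(1)}\otimes\dots\otimes u_{\pi(k)}$ over permutations $\pi$. Hence $\xi^\T E(\mathbf X)\xi=E\{X\}$, and (i) follows from (R1).

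For (ii), put $V_i=\prod_{j<i}T_{\alpha_j}(X_j)$. Then
\[
2\big(I\pm T_\alpha(\mathbf X)\big)=\big(I\pm T_\alpha(\mathbf X)\big)^2+\sum_iV_i\big(I-T_{\alpha_i}(X_i)^2\big)V_i.
\]
By (R1) and (R2) this lies in $\cQ_{m+2|\alpha|}$, where $|\alpha|=\sum_i\alpha_i$. Summing over the Chebyshev expansion of $E$ gives $I-E(\mathbf X)\in\cQ_{m+2\deg E}$. Now multiply by $\xi^\T$ and $\xi$.
\end{proof}

\paragraph{Powers of the resolvent}
Fix $0<\tau<1/7$ and define
\begin{equation}\label{eq:H}
\zeta=1+\tau,\qquad b(t)=\frac{2\tau}{\zeta-t},\qquad H(t_1,\dots,t_k)=\sum_{|\alpha|=2k}c_\alpha\prod_ib(t_i)^{\alpha_i},
\end{equation}
where $c_\alpha=\prod_i(\alpha_i+1)$. Thus $H$ is the coefficient of $w^{2k}$ in $\prod_i(1-wb(t_i))^{-2}$, and
\begin{equation}\label{eq:calpha}
\sum_{|\alpha|=2k}c_\alpha=\binom{4k-1}{2k}\le2^{4k-2}.
\end{equation}
Define $0<\eta<\eta'$ by $\cosh\eta=1+\tau/2$ and $\cosh\eta'=\zeta$. Since $\sinh\eta'\le2\sqrt\tau$, the mean value theorem shows that both $\eta$ and $\eta'-\eta$ are at least $\sqrt\tau/4$.

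We approximate $H$ in two ways. The first connects it to the scalar inequalities.

\begin{lemma}\label{lem:P}
Let $(\omega_1,\dots,\omega_k)$ have the Dirichlet distribution with parameters $(2,\dots,2)$. There is $g\in\RR[t]$ of degree at most $Ck/\sqrt\tau$ such that the symmetric polynomial
\begin{equation}\label{eq:P}
P(t_1,\dots,t_k)=\prod_i(\zeta-t_i)^2\cdot\EE\,g\Big(\sum_i\omega_it_i\Big)
\end{equation}
satisfies $\|P-(1-H)\|_\ch\le1/2$. Moreover, $g\ge0$ on $[-1,1-7\tau]$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the positively oriented ellipse $\{(\varrho+\varrho^{-1})/2:|\varrho|=e^\eta\}$. It encloses $[-1,1]$ but not $\zeta$. For $G$ holomorphic on and inside $\Gamma$, put
\[
\Phi G(t_1,\dots,t_k)=\frac1{2\pi\mathrm i}\oint_\Gamma G(z)\prod_i\Big(\frac{\zeta-t_i}{z-t_i}\Big)^2dz.
\]
This is $\prod_i(\zeta-t_i)^2$ times the divided difference $G[t_1,t_1,\dots,t_k,t_k]$. The Hermite--Genocchi formula \cite{dB05} expresses a divided difference at $2k$ nodes as the mean of $G^{(2k-1)}/(2k-1)!$ at a uniformly random convex combination of the nodes. Adding the weights in pairs gives the distribution of $\omega$. So for a polynomial $G$, the function $\Phi G$ has the form \eqref{eq:P} with $g=G^{(2k-1)}/(2k-1)!$.

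\emph{An exact rational solution.} Let $G_0=(b-b^{2k+1})/(2\tau)$. The integrand of $\Phi G_0$ is $O(|z|^{-2})$ at infinity, and its only pole outside $\Gamma$ is $\zeta$. Substitute $w=1/b(z)$, so that $dz=-2\tau\,dw$ and $(\zeta-t)/(z-t)=(1-wb(t))^{-1}$. This gives
\[
\Phi G_0=\operatorname*{Res}_{w=0}\ (w^{-1}-w^{-2k-1})\prod_i(1-wb(t_i))^{-2}=1-H.
\]

\emph{Estimates on the contour.} For $z\in\Gamma$ we have $|z-1|\ge\tau/2$ and $|z-\zeta|\ge\tau/2$. Hence $|b(z)|\le4$ and $|z-\zeta|\le3|z-1|$. In the expansion
\[
\frac1{z-t}=\frac2{\varrho-\varrho^{-1}}\Big(1+2\sum_{j\ge1}\varrho^{-j}T_j(t)\Big),
\]
every coefficient has its largest modulus at $\varrho=e^\eta$. There the coefficients are positive and sum to $2/\tau$. Therefore, as a function of $t$,
\begin{equation}\label{eq:factor}
\Big\|\frac{\zeta-t}{z-t}\Big\|_\ch\le1+\frac{2|\zeta-z|}\tau\le\frac8{|b(z)|}.
\end{equation}
Since $\Gamma$ is convex, its part within distance $s$ of $\zeta$ has length at most $2\pi s$. Consequently
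\begin{equation}\label{eq:length}
\frac1{2\pi}\oint_\Gamma\frac{|b(z)|^2}\tau\,|dz|\le\frac{4\tau}{2\pi}\int_{\tau/2}^\infty\frac2{s^3}\,2\pi s\,ds=16.
\end{equation}

\emph{Removing the pole.} The polynomial
\[
\psi(z)=\frac\tau{z-1}\cdot\frac{T_J(z)-1}{T_J(\zeta)-1}
\]
satisfies $\psi(\zeta)=1$. For a suitable integer $J\le C/\sqrt\tau$ we have, on $\Gamma$,
\[
|\psi|\le\frac32|b|\,\frac{\cosh J\eta+1}{\cosh J\eta'-1}\le2^{-8}|b|.
\]
Put $\chi(s)=\sum_{j=0}^{2k}\binom{4k+1}js^j(1-s)^{4k+1-j}$. It is divisible by $(1-s)^{2k+1}$. The remaining terms of the binomial expansion give $|1-\chi(s)|\le(8|s|)^{2k+1}$ for $|s|\le1$.

The only pole of $G_0$ is $\zeta$, of order $2k+1$. So $G=G_0\,\chi(\psi)$ is a real polynomial of degree at most $Ck/\sqrt\tau$. On $\Gamma$ we have $|G_0|\le4^{2k}|b|/\tau$. By \eqref{eq:factor}, the integrand of $\Phi(G-G_0)$ has norm at most
\[
\frac{4^{2k}|b|}\tau\,(2^{-5}|b|)^{2k+1}\Big(\frac8{|b|}\Big)^{2k}=\frac{|b|^2}{32\tau}.
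\]
By \eqref{eq:length}, $P=\Phi G$ satisfies $\|P-(1-H)\|_\ch\le1/2$.

\emph{Positivity.} For $t\in[-1,1-7\tau]$ we have $0<b(t)\le1/4$, so $H(t,\dots,t)\le1/4$ by \eqref{eq:calpha}. Thus $(\zeta-t)^{2k}g(t)=P(t,\dots,t)\ge1/4$.
\end{proof}

The second approximation is a sum of squares.

\begin{lemma}\label{lem:trunc}
There are a symmetric polynomial $\tilde H$ and a univariate polynomial $\beta$, of degrees at most $Ck/\sqrt\tau$, with the following properties: $\|H-\tilde H\|_\ch\le1/2$; the polynomial $\tilde H-3\sum_i\beta(t_i)^2$ is a sum of squares; and $|\beta^2-b^{2k}|\le1/3$ on $[-1,1]$.
\end{lemma}

\begin{proof}
The Taylor series of $b^{j/2}$ at $0$ has nonnegative coefficients and converges for $|t|<\zeta$. Monomials have nonnegative Chebyshev coefficients. So $b^{j/2}=\sum_ia_iT_i$ with $a_i\ge0$, and
\[
\sum_ia_ie^{i\eta}\le2\sum_ia_iT_i(\cosh\eta)=2\,b(\cosh\eta)^{j/2}=2^{j+1}.
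\]
For $|\alpha|=2k$ put $h_\alpha=\prod_ib(t_i)^{\alpha_i/2}$. If the coefficient of $T_\gamma$ in $h_\alpha$ is weighted by $e^{\eta|\gamma|}$, the coefficients sum to at most $8^k$. Let $\tilde h_\alpha$ be the truncation of this Chebyshev series at total degree $\lceil10k/\eta\rceil$. Then
\[
\|h_\alpha^2-\tilde h_\alpha^2\|_\ch\le\|h_\alpha+\tilde h_\alpha\|_\ch\,\|h_\alpha-\tilde h_\alpha\|_\ch\le2\cdot64^ke^{-10k}\le2^{1-4k}.
\]
By \eqref{eq:calpha}, the symmetric polynomial $\tilde H=\sum_\alpha c_\alpha\tilde h_\alpha^2$ is within $1/2$ of $H$. For $\alpha=2ke_i$ we have $c_\alpha\ge3$ and $\tilde h_\alpha=\beta(t_i)$, where $\beta$ is the truncation of $b^k$. The other two claims follow.
\end{proof}

\paragraph{The iteration}

\begin{proposition}\label{prop:step}
Let $1<R\le6$ and $RI\pm Y\in\cQ_m$. Then $R'I\pm Y\in\cQ_{m'}$, where $R'=1+\frac67(R-1)$ and $m'=m+Ck/\sqrt{R-1}$.
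\end{proposition}

\begin{proof}
Put $X=Y/R$ and $\tau=(R-1)/(7R)$. Then $1/R=1-7\tau$, $R'=R(1-\tau)$ and $\tau\ge(R-1)/42$. Take $g,P,\tilde H,\beta$ from Lemmas~\ref{lem:P} and~\ref{lem:trunc}.

Let $V$ be uniform among the real $k\times4$ matrices of Frobenius norm one. In any orthonormal basis of $\RR^k$, the squared norms of its rows are Dirichlet$(2,\dots,2)$. Diagonalizing $X$ in \eqref{eq:P} therefore gives
\[
P\{X\}=\det(\zeta I-X)^2\;\EE\,g(\tr V^\T XV).
\]
Summing over the columns of $V$ shows that $1-7\tau\pm\tr V^\T XV\in\cQ_0$. Since $g\ge0$ on $[-1,1-7\tau]$, rules (R2) and (R1) give $P\{X\}\in\cQ_{m'}$.

The symmetric polynomial $E=P-1+\tilde H$ has $\|E\|_\ch\le1$, and
\[
2-3\sum_i\beta(t_i)^2=P+(1-E)+\Big(\tilde H-3\sum_i\beta(t_i)^2\Big).
\]
Evaluate this at the eigenvalues of $X$. Lemma~\ref{lem:absorb} gives $2-3\tr\beta(X)^2\in\cQ_{m'}$, and (R3) then gives
\begin{equation}\label{eq:beta}
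\tfrac23I-\beta(X)^2\in\cQ_{m'}.
\end{equation}

The function $b^{2k}$ is convex on $[-1,1]$, with value $1$ and slope $k/\tau$ at $1-\tau$. Hence
\[
\beta(t)^2-\tfrac23+\tfrac k\tau(1-\tau-t)\ge0\qquad(-1\le t\le1).
\]
By (R2), this polynomial evaluated at $X$ lies in $\cQ_{m'}$. Adding \eqref{eq:beta} yields $(1-\tau)I-X\in\cQ_{m'}$, that is, $R'I-Y\in\cQ_{m'}$. Replacing $Y$ by $-Y$ gives the other sign.
\end{proof}

Start from Lemma~\ref{lem:coarse} and apply Proposition~\ref{prop:step} to $R_j=1+5(6/7)^j$ as long as $R_j>1+\eps$. We reach $(1+\eps)I\pm Y\in\cQ_m$ with
\[
m\le2k+\sum_{j:\,R_j>1+\eps}\frac{Ck}{\sqrt{R_j-1}}=O\Big(\frac k{\sqrt\eps}\Big).
\]
This proves the first assertion of Theorem~\ref{thm:transfer}.

\paragraph{Tightness}
The second assertion follows from the next proposition, because $3k+2\le8(k-1)$ for $k\ge2$.

\begin{proposition}\label{prop:tight1}
If $k\ge2$ and $(1+\eps)I-Y\in\cQ_m$, then $\eps\ge\lambda:=\big(\frac{k-1}{4m+3k+2}\big)^2$.
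\end{proposition}

\begin{proof}
Let $p(u)$ be a polynomial of degree at most $N=2m+1$ on $S^{k-1}$ with $\int p^2d\sigma=1$. Its spherical gradient satisfies $\int|\nabla p|^2d\sigma\le N(N+k-2)$. For a unit vector $v$ put $t=\langle u,v\rangle$ and $s=\int(1-t^2)p^2d\sigma\in[0,1]$. On the sphere, $|\nabla t|^2=1-t^2$ and $\Delta(t^2/2)=1-kt^2$. Integration by parts and Cauchy--Schwarz give
\[
k-1-ks=\int2pt\,\langle\nabla t,\nabla p\rangle\,d\sigma\le2(N+k)\sqrt s.
\]
Since $s\le\sqrt s$, we get $s\ge\lambda$. Equivalently, $\int t^2p^2d\sigma\le1-\lambda$.

Substitute $Y(u)=uu^\T/(1-\lambda)$. Applying the last inequality to the entries of $U(Y(u))^\T u$ shows that $\int u^\T G(Y(u))u\,d\sigma\ge0$ for every $k\times k$ matrix $G\in\cQ_m$. For $G=(1+\eps)I-Y$ this gives $1+\eps\ge1/(1-\lambda)\ge1+\lambda$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\paragraph{Scalar polynomials}
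We first treat $k=1$.

\begin{proposition}\label{prop:scalar}
Let $f$ be a form of degree $2n$ with $0\le f\le1$ on $S^{d-1}$. For $0<\eps\le1$, the polynomial $f+\eps$ is $(Cnd\,\eps^{-1/4})$-sos.
\end{proposition}

The proof uses two lemmas from Appendix~\ref{app}.

\begin{lemma}\label{lem:cs}
Let $P(x;h)$ be a vector-valued polynomial, homogeneous of degree $N$ in $h\in\RR^d$. Then
\[
2^{N+d}|h|^{2N}\int|P(x;u)|^2d\sigma(u)-|P(x;h)|^2
\]
is a sum of squares in $(x,h)$.
\end{lemma}

\begin{lemma}\label{lem:cubic}
There is an absolute constant $C_1\ge1$ with the following property. Let $L\ge I$ be a symmetric $d\times d$ matrix, and let $g$ be a cubic form with $|g(h)|\le|Lh|\,|h|^2$ on $\RR^d$. Then $|Lh|^2+g(h)+(C_1|h|)^{4d+4}$ is a sum of squares.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:scalar}]
A nonnegative quadratic form is $1$-sos, so assume $D=2n\ge4$. Put $\mu=D^4$. For polynomials in $x$, write $g_1\preceq g_2$ if $g_2-g_1$ is $O(nd)$-sos, with an absolute implied constant. We claim that for every $y\in S^{d-1}$ and $0<r\le1$,
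\begin{equation}\label{eq:local}
f(x)+C\mu r^4\big(1+(|x-y|/r)^{8d}\big)\succeq0.
\end{equation}
Granting this, multiply by the kernel $q(\langle x,y\rangle)^2$ of Lemma~\ref{lem:kernel} and integrate over $y$. By rotation invariance, $\int q(\langle x,y\rangle)^2(|x-y|/r)^{8d}d\sigma(y)$ is constant on the sphere. It is at most $1$ because $|x-y|\le\theta(x,y)$. So $f+2C\mu r^4$ is $O(d/r+nd)$-sos, and $r=c\,\eps^{1/4}/n$ gives the proposition. It remains to prove \eqref{eq:local}.

\emph{Step 1: the centre of the expansion.} Let $A\ge10C_1$ be an absolute constant to be fixed in Step 4. The constants before that point do not depend on it. Put $\Lambda=A^4\mu$, and let $z$ minimize $f(x)+\Lambda|x-y|^4$ over $\RR^d$. We have $|z|\le1$, since otherwise $z/|z|$ would give a smaller value. Put $a=z-y$ and define $\rho>0$ by
\[
\Lambda\rho^4=f(z)+\Lambda|a|^4+\Lambda r^4.
\]
Then $\rho\ge\max\{r,|a|\}$, and $f(z)\le\mu s^4$ for $s=A\rho$.

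With $h=x-z$, Taylor's formula reads $f(x)=f(z)+f_1(h)+f_2(h)+f_3(h)+W(x;h)$. Here $f_j$ is a form of degree $j$, and
\[
W(x;u)=\frac16\int_0^1(1-t)^3\,\nabla^4f\big(z+t(x-z)\big)[u,u,u,u]\,dt.
\]
Stationarity gives $f_1(h)=-4\Lambda|a|^2\langle a,h\rangle$. Also
\[
|a+h|^4-|a|^4-4|a|^2\langle a,h\rangle=(|a+h|^2-|a|^2)^2+2|a|^2|h|^2.
\]
It follows that
\begin{equation}\label{eq:s1}
f(x)+\Lambda|x-y|^4+\Lambda r^4\succeq\Lambda\rho^4+f_2(h)+f_3(h)+W(x;h).
\end{equation}
Put $w=|h|^2/(4\rho^2)$ and $\Pi=1+w^{4d}$. Since $1+t^{4d}-t^j\ge0$ for $t\ge0$, we have $w^j\preceq\Pi$ for $0\le j\le4d$.

\emph{Step 2: the quadratic and cubic terms.} For every unit vector $u$ and real $t$,
\begin{equation}\label{eq:line}
f(z)+2f_2(u)t^2+2f_3(u)t^3+6\mu t^4\ge0.
\end{equation}
For $|t|\le1/D$, this follows by expanding $\frac13f(z+2tu)+\frac23f(z-tu)\ge0$. Indeed, by \eqref{eq:banach} the Taylor remainder at $z+t'u$ is at most $\frac{e^2}{24}\mu t'^4\le\mu t'^4$ when $|t'|\le2/D$. For $|t|>1/D$, it follows from $|f_2(u)|\le D^2/2$ and $|f_3(u)|\le D^3/6$.

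Applying \eqref{eq:line} to $\pm t$ gives
\[
|f_3(u)|\,t\le f_2(u)+4\mu t^2\qquad(t\ge s).
\]
Taking $t=s$ shows that $f_2(h)=\mu s^2(|Lh|^2-5|h|^2)$ for a symmetric matrix $L\ge I$. Taking $t=s|Lu|$ then gives $|f_3(u)|\le5\mu s|Lu|$. Apply Lemma~\ref{lem:cubic} to $g=f_3/(5\mu s)$ at the point $5h/s$, and multiply by $\mu s^4/25$. We obtain
\begin{equation}\label{eq:s2}
f_2(h)+f_3(h)\succeq-20A^2\mu\rho^4w-\frac{A^4\mu\rho^4}{25}\Big(\frac{10C_1}A\Big)^{4d+4}w^{2d+2}\succeq-CA^2\mu\rho^4\,\Pi.
\end{equation}

\emph{Step 3: the remainder.} By \eqref{eq:banach}, $|W(x;u)|\le\mu/24$ for $x,u\in S^{d-1}$. Fix $u$ and apply Proposition~\ref{prop:kernel} to $\frac12-W(x;u)^2/\mu^2$ with accuracy $\frac12$. This gives $W(x;u)^2\preceq\mu^2$. Multiplying by the sum of squares $\sum_{j<d}W(x;u)^{2j}\mu^{2(d-1-j)}$, of degree $O(nd)$, gives $W(x;u)^{2d}\preceq\mu^{2d}$.

Put $\lambda=2^7\mu\rho^4$. Lemma~\ref{lem:cs}, applied to $W^d$, now yields
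\[
W(x;h)^{2d}\preceq2^{5d}\mu^{2d}|h|^{8d}\preceq\lambda^{2d}w^{4d}.
\]
Since $1+t+t^{2d}\ge0$ on $\RR$,
\begin{equation}\label{eq:s3}
W(x;h)\succeq-\lambda\big(1+(W(x;h)/\lambda)^{2d}\big)\succeq-2^7\mu\rho^4\,\Pi.
\end{equation}

\emph{Step 4: conclusion.} Put $w'=|x-y|^2/\rho^2$. Since $h=(x-y)-a$ and $|a|\le\rho$, the polynomial $\frac12(1+w')-w$ is a sum of squares. So are $w$ and $w'$, and therefore $w^{4d}\preceq(\frac12(1+w'))^{4d}\preceq1+w'^{4d}$. As $\rho\ge r$,
\[
\rho^4\Pi\preceq2\rho^4+r^4(|x-y|/r)^{8d}.
\]
Together with \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3}, this gives
\[
f(x)+\Lambda|x-y|^4+\Lambda r^4+CA^2\mu r^4(|x-y|/r)^{8d}\succeq(A^4-2CA^2)\mu\rho^4.
\]
Fix $A$ with $A^2\ge2C$. Then \eqref{eq:local} follows from $|x-y|^4\preceq r^4(1+(|x-y|/r)^{8d})$.
\end{proof}

\paragraph{Matrix-valued polynomials}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $k\ge d$ the theorem follows from Proposition~\ref{prop:kernel}. For $k=1$ it follows from Proposition~\ref{prop:scalar}, or, if also $n=1$, from the fact that $F$ is $1$-sos.

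Let $1<k<d$. For a unit vector $v$, the forms $v^\T Fv$ and $|x|^{2n}-v^\T Fv$ take values in $[0,1]$ on the sphere. Both become $(\ell/2)$-sos after adding $\eps_1$, where $\eps_1=0$ if $n=1$, and $\eps_1=(C'nd/\ell)^4$ otherwise. Here $C'$ is a large absolute constant. Put $\eps_2=(C'nk/\ell)^2$. If the constant in the hypothesis on $\ell$ is large enough, then $\eps_1,\eps_2\le1$. Substitute
\[
Y=\frac{I-2F(x)}{1+2\eps_1}
\]
into \eqref{eq:transfer} with $\eps=\eps_2$. Each factor $1\pm v^\T Yv$ is $(\ell/2)$-sos. Each $U_i(Y)$ has degree at most $2nCk/\sqrt{\eps_2}\le\ell/2$ in $x$. Hence
\[
\frac{1+2\eps_1}2\big((1+\eps_2)I-Y\big)=F+\Big(\eps_1+\frac{1+2\eps_1}2\,\eps_2\Big)I
\]
is $\ell$-sos. The last bracket is at most $\eps_1+\frac32\eps_2$, which gives \eqref{eq:main} and the assertion for $n=1$.
\end{proof}

\begin{remark}
The bound \eqref{eq:main} also holds for inhomogeneous $F$ of degree at most $2n$. Only Proposition~\ref{prop:scalar} needs to be extended. On the sphere write $f=f_e+f_o$, with forms of degrees $2n$ and $2n+1$, so that $|f_o|\le f_e\le1$ there. The form
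\[
g(x,t)=(|x|^2+nt^2)f_e(x)+2\sqrt n\,t\,f_o(x)
\]
satisfies $0\le g\le2(1+nt^2)(1-t^2)^n\le2$ on $S^d$. For $|x|=1$, its value at $(\sqrt n\,x,1)/\sqrt{n+1}$ is $2(1+1/n)^{-n-1}f(x)$, and this factor is at least $1/2$. It therefore suffices to restrict a certificate for $g/2$.
\end{remark}

\paragraph{Tightness}
Lower bounds of orders $\ell^{-2}$ and $\ell^{-4}$ at fixed degree appear in \cite{ZB26,ZG26,BGH26}. Like \cite{ZB26,BGH26}, we start from a nonnegative form that is not a sum of squares. We also keep track of $n$.

\begin{proposition}\label{prop:tight2}
Let either $j=1$, $k\ge3$, $d\ge4$, or $j=2$, $k\ge1$, $d\ge5$. For every $n\ge j$ there is a form $F$ as in Theorem~\ref{thm:main} with the following property. If $\ell\ge n$ and $F+\delta I$ is $\ell$-sos, then $\delta\ge c(n/\ell)^{2j}$.
\end{proposition}

\begin{proof}
By padding with zeros and adding unused variables, we may take the smallest $k$ and $d$. Write $x=(x',x_d)$, with $x_d=\cos\theta$ and $|x'|=\sin\theta$ on the sphere. There is a $k\times k$ form $P(x')$ of degree $2j$ with $0\le P\le|x'|^{2j}I$ that is not a sum of squares. For $j=1$ take a multiple of Choi's matrix \cite{Cho75}, and for $j=2$ a multiple of the Choi--Lam quartic \cite{CL77}.

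Let $u_N$ be the form of degree $N-1$ equal to $\sin N\theta/\sin\theta$ on the sphere. For $N=\lfloor n/j\rfloor$, the form $F=|x|^{2n-2jN}u_N^{2j}P(x')$ satisfies $0\le F\le I$ there. Suppose $F+\delta I=UU^\T$ with $\deg U\le\ell$, and write $\delta=\kappa(N/\ell)^{2j}$. Evaluating at $x'=0$ gives $\kappa\ge0$, and we may assume $\kappa\le1$. The polynomial $V=(u_\ell/N)^jU$ has degree at most $3\ell$, and on the sphere
\[
VV^\T=\Big(\frac{u_\ell u_N}{\ell N}\Big)^{2j}P(\ell x')+\kappa\Big(\frac{u_\ell}\ell\Big)^{2j}I\le2I.
\]
Substitute $x=(\frac h{|h|}\sin\frac{|h|}\ell,\cos\frac{|h|}\ell)$, which is analytic in $h\in\RR^{d-1}$. Let $V_i(h)$ be the part of degree $i$ in the Taylor series of $V$. By Bernstein's inequality, the parts of degree at most $4$ of $V$ and of $(u_\ell/\ell)^{2j}$ are $O(1)$ on $|h|=1$. The first term on the right is $P(h)$ plus terms of higher degree.

Comparing degree $0$ gives $V_0=O(\kappa^{1/2})$. If $j=2$, comparing degree $2$ gives $V_1=O(\kappa^{1/4})$. In both cases degree $2j$ then gives $P=V_jV_j^\T+O(\kappa^{1/4})$ on $|h|=1$. The sums of squares of degree $2j$ form a closed cone that does not contain $P$. Hence $\kappa\ge c$.
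\end{proof}

\section{Consequences for quantum state extendibility}\label{sec:qi}

For a complex vector $u$, let $\tilde u$ be the real vector of its real and imaginary parts. A Hermitian matrix $M$ on $\CC^{d_A}\otimes\CC^{d_B}$ determines a real symmetric matrix $P_M(\tilde y)$ through
\[
(u\otimes y)^\dagger M(u\otimes y)=\tilde u^\T P_M(\tilde y)\tilde u.
\]
It has size $2d_A$, and its entries are quadratic forms in $2d_B$ variables. We use the duality proved in \cite[Section 4.3]{FF21}:
\begin{equation}\label{eq:dual}
h_{\DPS_\ell}(M)=\min\{\gamma:\gamma I-P_M\text{ is $\ell$-sos on }S^{2d_B-1}\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:dps}]
The lower bound holds because $\Sep\subseteq\DPS_\ell$. By hypothesis, $0\le P_M\le h_\Sep(M)I$ on the sphere. If $h_\Sep(M)=0$, then $P_M=0$ and \eqref{eq:dual} gives the upper bound. Otherwise apply the case $n=1$ of Theorem~\ref{thm:main} to $F=|\tilde y|^2I-P_M/h_\Sep(M)$. It shows that $(1+\delta)h_\Sep(M)I-P_M$ is $\ell$-sos with $\delta=Cd_*^2/\ell^2$, and \eqref{eq:dual} again gives the upper bound.

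For Hermitian $N$ with $\|N\|\le1$, take $M=I+N$ to get $h_{\DPS_\ell}(N)-h_\Sep(N)\le2\delta$. By the minimax theorem, every $\rho\in\DPS_\ell$ satisfies
\[
\min_{\rho'\in\Sep}\|\rho-\rho'\|_1=\max_{\|N\|\le1}\big(\tr(N\rho)-h_\Sep(N)\big)\le2\delta.\qedhere
\]
\end{proof}

\section{Conclusions}

Our bound splits the error of the matrix hierarchy into two parts. Certifying the scalar compressions costs $O((nd/\ell)^4)$. Assembling them into a matrix certificate costs $O((nk/\ell)^2)$, whatever the number of variables. The assembling identity has optimal degree in both $k$ and $\eps$, and the powers of $n/\ell$ in Theorem~\ref{thm:main} are optimal. We have not shown that the dependence on $k$ and $d$ in Theorem~\ref{thm:main} is optimal, since Proposition~\ref{prop:tight1} applies only to identities of the form \eqref{eq:transfer}.

\appendix
\section{Proofs of the technical lemmas}\label{app}

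\begin{proof}[Proof of Lemma \ref{lem:kernel}]
Let $N=\lceil4\pi/r\rceil$ and $\theta_0=\pi/N$. Define a polynomial $\phi$ of degree $N-1$ by
\[
\phi(\cos\theta)=\Big(\frac{\sin(N\theta/2)}{N\sin(\theta/2)}\Big)^2.
\]
Then $\phi\ge1/4$ for $\theta\le\theta_0$, and $\phi\le\min\{1,(\theta_0/\theta)^2\}$ for $\theta\le\pi$. Let $\nu$ be the measure of a cap of angle $\theta_0$. A cap of angle $2^i\theta_0$ has measure at most $2^{id}\nu$, because $|\sin2^it|\le2^i\sin t$ on $[0,\pi]$. Splitting the sphere into dyadic shells gives
\[
\int\phi^{6d}(\theta/\theta_0)^{8d}d\sigma\le\nu\Big(1+\sum_{i\ge0}2^{(i+1)d}2^{-4di}\Big)\le2^{d+2}\nu,\qquad\int\phi^{6d}d\sigma\ge2^{-12d}\nu.
\]
Let $q$ be the multiple of $\phi^{3d}$ with $\int q^2d\sigma=1$. Then $\int q^2\theta^{8d}d\sigma\le(4\theta_0)^{8d}\le r^{8d}$. H\"older's inequality gives the lower moments.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cs}]
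It suffices to treat scalar $P$. Let $\phi_1,\dots,\phi_K$ be an orthonormal basis in $L^2(\sigma)$ of the forms of degree $N$. Here $K=\binom{N+d-1}N\le2^{N+d}$. Rotation invariance gives $\sum_i\phi_i(h)^2=K|h|^{2N}$. Write $P=\sum_ia_i(x)\phi_i(h)$, so that $\int P(x;u)^2d\sigma(u)=\sum_ia_i(x)^2$. The claim follows from Lagrange's identity
\[
\sum_ia_i^2\sum_i\phi_i^2-\Big(\sum_ia_i\phi_i\Big)^2=\sum_{i<j}(a_i\phi_j-a_j\phi_i)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cubic}]
Let $\tilde g$ be the symmetric trilinear form of $g$. Apply the polarization formula
\[
48\,\tilde g(a,b,c)=\sum_{s\in\{\pm1\}^3}s_1s_2s_3\,g(s_1a+s_2b+s_3c)
\]
to unit vectors and rescale. This gives
\[
|\tilde g(a,b,c)|\le\tfrac32\big(|La||b||c|+|a||Lb||c|+|a||b||Lc|\big).
\]
For $j\ge0$ let $V_j$ be the spectral subspace of $L$ for $[2^j,2^{j+1})$. Write $a_j$, $a_{>j}$ and $a_{<j}$ for the projections of $a$ onto $V_j$, $\bigoplus_{i>j}V_i$ and $\bigoplus_{i<j}V_i$. If $a\in\bigoplus_{i\ge j}V_i$, $b\in V_j$ and $c\in\bigoplus_{i\le j}V_i$, the last estimate gives $|\tilde g(a,b,c)|\le\frac{15}2|La||b||c|$. Define
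\[
B(a,b,c)=\sum_j\big[\tilde g(a_j+3a_{>j},b_j,c_j)+\tilde g(3a_j+6a_{>j},b_j,c_{<j})\big].
\]
Then $|B(a,b,c)|\le68\,|La||c|\sum_j|b_j|$. Expanding $g(\sum_jh_j)$ and grouping the terms by their median index shows that $B(h,h,h)=g(h)$.

Write $B(a,b,c)=\langle La,S(c)Lb\rangle$, with a matrix $S(c)$ linear in $c$. We have $\sum_j|b_j|\le\sum_j2^{-j}|Lb|\le2|Lb|$. We also have $\sum_j|b_j|\le\sqrt d\,|b|$, since at most $d$ of the spaces $V_j$ are nonzero. Therefore
\begin{equation}\label{eq:S}
\|S(c)\|\le136|c|,\qquad\|S(c)L\|\le68\sqrt d\,|c|.
\end{equation}
Put $S=S(h)$, $Z=S^\T S$ and $\xi=Lh$, so that $g(h)=\xi^\T S\xi$. Then
\[
|\xi|^2+g(h)+4^d|SZ^d\xi|^2=|\tfrac12\xi+S\xi|^2+\xi^\T\big(\tfrac34I-Z+4^dZ^{2d+1}\big)\xi.
\]
The right side is a sum of squares, because $\frac34-t+4^dt^{2d+1}\ge0$ for $t\ge0$.

The vector $SZ^d\xi=(SS^\T)^d(SL)h$ is a form of degree $2d+2$. By \eqref{eq:S}, its norm on the unit sphere is at most $136^{2d+1}\sqrt d$. Lemma~\ref{lem:cs} therefore shows that $(C_1|h|)^{4d+4}-4^d|SZ^d\xi|^2$ is a sum of squares for an absolute constant $C_1$. Adding the two sums of squares proves the lemma.
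\end{proof}

\end{document}
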